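# Gradient Descent Has the Best Polynomial-Time Approximation Exponent for Distance to Initialization in Wide, Smooth, Shallow Nets, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient descent is often said to implement Occam's razor by selecting a solution near its initialization. We ask how near any efficient algorithm can get. We study one-hidden-layer networks with a smooth activation such as softplus or tanh, $k\ge n^{1+\Omega(1)}$ hidden units, $1/\sqrt k$ output scaling and paired Gaussian initialization. The data are $n$ well-conditioned inputs in dimension $d$, with labels of norm at most $\sqrt n$. When both layers are trained, gradient descent with high probability reaches zero loss at a distance within a factor $1+o(1)+O(\rho)$ of the shortest, where $\rho=(n^2/kd)^{1/4}$. Our main result is a matching lower bound. If $d$ and $k$ are fixed powers of $n$ and $\rho\to\infty$, then guaranteeing a factor $n^{-\varepsilon}\rho$ is NP-hard under randomized reductions, even for algorithms that only need to halve the residual. Both results hold with $d^2$ in place of $d$ when only the input layer is trained. The same reduction makes it hard to approximate the minimum squared weight norm of an interpolating shallow ReLU network within $n^{1/2-\varepsilon}$. On well-conditioned inputs, output layer training followed by rescaling achieves $O(\sqrt n)$.**

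## I. INTRODUCTION

Consider fitting samples $(x_j,y_j)_{j=1}^n\in\mathbb R^d\times\mathbb R$ with the network

$$f(x,\theta)=\frac1{\sqrt k}\sum_{i=1}^k v_i\,\phi(w_i^Tx).$$

Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $f(\theta)\in\mathbb R^n$ collect the inputs, labels and predictions. Gradient descent runs

$$\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L(\theta_\tau),\qquad \mathcal L(\theta)=\tfrac12\|y-f(\theta)\|^2. \tag{1}$$

We treat two training modes together. If $\nu=1$, both layers are trained and $\theta=(v,W)$. If $\nu=0$, the output weights are frozen and $\theta=W$. At initialization the neurons form $k/2$ independent pairs. The two neurons of a pair share a weight $w\sim\mathcal N(0,I_d)$ and have output weights $+1$ and $-1$, so that $f(\theta_0)=0$.

An overparameterized network has many global minimizers. Oymak [17] proposed distance to initialization as a measure of how simple a minimizer is. The simplest explanation of the data is then at distance

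$$D=\inf\{\|\theta-\theta_0\|:\ \mathcal L(\theta)=0\}.$$

He argued that gradient descent comes close to $D$ when the Jacobian is stable. He also pointed out that the guarantees for input layer training need $kd\gtrsim n^2$ parameters, although the output layer alone fits the data with about $n$ neurons.

This leaves a basic question. At moderate width, how good an Occam's razor is gradient descent, and could another algorithm be better? We answer it up to factors $n^\varepsilon$, for smooth activations, well-conditioned data and $k\ge n^b$ with fixed $b>1$. The answer is governed by

$$\rho=\Big(\frac{n^2}{k\,d^{\,2-\nu}}\Big)^{1/4}. \tag{2}$$

- Gradient descent reaches zero loss at distance at most $(1+o(1)+O(\rho))D$ (Theorem 1).
- Suppose $d$ and $k$ are fixed powers of $n$ and $\rho\to\infty$. Unless NP ⊆ BPP, no polynomial-time algorithm guarantees distance $n^{-\varepsilon}\rho D$ on this class of datasets (Theorem 2, our main result).

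In particular, let $d\asymp n^a$ and $k\asymp n^b$ with $0<a<1<b$, and train both layers. Zero loss is then always easy to reach. However, unless NP ⊆ BPP, a solution within $n^{o(1)}D$ can be guaranteed in polynomial time *if and only if* $kd\gtrsim n^2$.

Theorem 3 gives the corresponding tight exponent for minimum-norm ReLU networks. There the optimal exponent is attained by the output layer method of [17].

## II. RELATED WORKS

**Distance to initialization:** The papers [17], [18] bound the ratio between the distance traveled and $D$ by a multiple of the condition number of a stable Jacobian. For very wide networks, [1] bounds the distance traveled by the tangent kernel norm of the labels. The works [16], [24] study how distance to initialization interpolates between kernel and sparsity-promoting penalties as the initialization scale varies. These works do not address the approximability of $D$.

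**Overparameterized neural networks:** With our output scaling, [19] proves convergence of input layer training for smooth activations when $kd\gtrsim n^2$. Smaller widths are known to suffice for the linearized model [14] and under other initialization scalings [5], [21]. We need a guarantee relative to $D$, and we obtain it with a leave-one-out argument in the spirit of [13]. Paired initialization is borrowed from [6].

**Hardness of training:** The NP-hardness results of [4], [8] restrict the number of neurons. Results that allow arbitrary hypotheses, such as [7], [12], rest on cryptographic assumptions. For norm-penalized networks, [3] discusses the hardness of finding the best new neuron. The closest result we know of is [23], which shows that ReLU training with weight decay is NP-hard to approximate within about $1.006$. Our factors are polynomial, and they match the algorithms.

Our reduction starts from Håstad's three-query test [10], which we modify to have perfect completeness. The modification is related in spirit to covering PCPs [9]. Amplification by sampled products follows [11], and one-hot encodings of constraints are used in [7].

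## III. WHAT GRADIENT DESCENT ACHIEVES

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|r\|_A^2=r^TAr$, and $\odot$ for entrywise powers. Constants $c,C>0$ depend only on $\phi$ and on parameters declared fixed. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over the datasets considered.

Our first assumption covers softplus, sigmoid, tanh and GELU.

**Assumption 1.** *The activation $\phi$ is smooth and not affine. Each derivative of positive order is bounded, and $|\phi''(u)|\le Ce^{-c|u|}$.*

The second asks for a well-conditioned Khatri–Rao power of the inputs, similar to [19].

**Assumption 2.** *We have $\|x_j\|=1$, $0<\|y\|\le\sqrt n$, and $\|(XX^T)^{\odot s}-I\|\le1/2$ for a fixed integer $s\ge2$.*

The third says that no direction is overrepresented.

**Assumption 3.** *For a fixed $B$ and all unit vectors $u$, we have $\|Xu\|^2\le Bn/d$ and $\|Xu\|_{\ell_4}^4\le B(1+n/d^2)$.*

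Normalized random sign vectors with $n^{\Omega(1)}\le d\le n$ meet these conditions on $X$ with high probability, by the argument in Section IV.

**Theorem 1.** *Fix $b>1$ and $\nu\in\{0,1\}$. Suppose Assumptions 1–3 hold, $k\ge n^b$, and $\eta=c_0/n$ for a sufficiently small constant $c_0$. For each such dataset, with high probability over $\theta_0$, the iterates (1) converge and obey*

$$\|y-f(\theta_\tau)\|^2\le(1-c/n)^\tau\|y\|^2 .$$

*Moreover, for all $Cn\log n\le\tau\le\infty$,*

$$\|\theta_\tau-\theta_0\|\le\min\big\{C\|y\|,\ (1+o(1)+C\rho)\,D\big\}. \tag{3}$$

*Proof.* Let $J(\theta)$ be the Jacobian of $f$, let $J_0=J(\theta_0)$, and put $H=\mathbb E[J_0J_0^T]$ and $G=XX^T$. For $r\in\mathbb R^n$ define

$$g_r(w)=\sum_j r_j\phi(w^Tx_j).$$

**Step 1: Initialization.** Let $\mu_m$ be the normalized Hermite coefficients of $\phi$. For $w\sim\mathcal N(0,I)$, Hermite expansion gives

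$$\mathbb E\|\nabla^pg_r(w)\|_F^2=\sum_{m\ge p}\frac{m!}{(m-p)!}\mu_m^2\,r^TG^{\odot m}r,\qquad H=\sum_{m\ge0}(m+\nu)\mu_m^2G^{\odot m}.$$

The Schur product theorem gives $\frac12I\preceq G^{\odot m}\preceq\frac32I$ for all $m\ge s$. Since $\phi$ is not a polynomial, $\lambda I\preceq H\preceq CnI$ for a constant $\lambda>0$. Choose $c_0$ so that $\eta\|H\|\le1/10$.

For each $w$, define a norm of $r$ by

$$S_r(w)^2=\|r\|^2+\nu g_r(w)^2+\sum_{p=1}^{s-1}\|\nabla^pg_r(w)\|_F^2 .$$

Then $\mathbb ES_r^2\le C\|r\|_H^2$. Indeed, the terms with $m<s$ are dominated by the corresponding terms of $H$, and the others total at most $C\|r\|^2$.

For every $w$ we also have

$$\|\nabla^sg_r(w)\|_F^2\le\|G^{\odot s}\|\,\|\phi^{(s)}\|_\infty^2\|r\|^2\le C\|r\|^2.$$

Differentiating $S_r^2$ therefore shows that $\log S_r$ is $C$-Lipschitz in $w$. By Gaussian concentration, $\mathbb ES_r^4\le C\|r\|_H^4$ and, for each fixed $r$,

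$$\mathbb P\big(S_r(w)>L\|r\|_H\big)\le k^{-10},\qquad L=e^{C\sqrt{\log k}}. \tag{4}$$

Outside an event of probability $k^{-10}$ we have $\|Xw\|_{\ell_\infty}\le C\sqrt{\log k}$, and then $S_r(w)\le L\sqrt n\|r\|$ for all $r$.

Put $\delta=L^2\sqrt{n/k}\le k^{-c}$. Let $S_{r,i}$ be the value of $S_r/\sqrt k$ at the initial weight of neuron $i$. With high probability, all $r$ and $i$ obey

$$S_{r,i}\le\delta\|r\|,\qquad \sum_iS_{r,i}^2\le C\|r\|_H^2,\qquad \big|\|J_0^Tr\|^2-\|r\|_H^2\big|\le\delta\|r\|_H^2. \tag{5}$$

The first claim is a union bound. The other two concern averages of $k/2$ independent positive semidefinite quadratic forms in $r$. Conjugate these by $H^{-1/2}$ and set them to zero on the exceptional event. Their norms are then at most $CL^2n$, and their means change by at most $Ck^{-5}$ by the fourth moment bound. By the matrix Bernstein inequality [22], each average deviates from its mean by more than $\delta/2$ with probability at most $2n\exp(-c\delta^2k/(L^2n))=o(1)$.

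Let $J^i$ be the block of $J$ for neuron $i$, and let $\theta^i$ be that neuron's parameters. Moving $w$ by at most $1$ changes $S_r$ by a bounded factor. Hence, within distance $1$ of the neuron's initial value,

$$\|J^i(\theta)^Tr\|\le CS_{r,i},\qquad \|(J^i(\theta)-J^i(\tilde\theta))^Tr\|\le CS_{r,i}\|\theta^i-\tilde\theta^i\|. \tag{6}$$

**Step 2: One iteration.** The residual $r_\tau=y-f(\theta_\tau)$ obeys $r_{\tau+1}=(I-\eta K_\tau)r_\tau$. Here $K_\tau=\bar J_\tau J(\theta_\tau)^T$, and $\bar J_\tau$ is the average of $J$ over the segment from $\theta_\tau$ to $\theta_{\tau+1}$.

For each pair $l$, we also run gradient descent with that pair frozen. Denote this run by $\theta^{(l)}_\tau,r^{(l)}_\tau,K_\tau^{(l)}$, where $K_\tau^{(l)}$ omits the pair's two blocks. A frozen pair outputs zero, so $r_\tau^{(l)}$ is independent of its weight $w^{(l)}$. By (4), with high probability,

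$$S_{r_\tau^{(l)}}(w^{(l)})\le L\|r^{(l)}_\tau\|_H\quad\text{for all } l \text{ and all }\tau\le k^2. \tag{7}$$

Assume (5) and (7) from now on.

Suppose all neurons of some run are within $3\sqrt\delta$ of initialization at times $\tau$ and $\tau+1$. By (5) and (6), that run's matrix $K$ at time $\tau$ satisfies $|p^T(K-H)r|\le C\sqrt\delta\|p\|_H\|r\|_H$ for all $p,r$. Since $\eta\|H\|\le1/10$, it follows that

$$\|(K-H)r\|_{H^{-1}}\le C\sqrt\delta\|r\|_H,\qquad \|(I-\eta K)r\|^2\le\|r\|^2-\tfrac32\eta\|r\|_H^2, \tag{8}$$

and that $\|(I-\eta K)r\|_H\le2\|r\|_H$.

**Step 3: No neuron moves far.** We prove by induction that

$$\max_i\|\theta_\tau^i-\theta_0^i\|\le\sqrt\delta,\qquad \max_l\|\theta_\tau-\theta_\tau^{(l)}\|\le\sqrt\delta. \tag{9}$$

Suppose (9) holds up to time $T$. By (8), all residuals have norm at most $\sqrt n$ up to time $T$. By (5) and (6), the next step of any run moves each neuron by at most $C\delta$, and moves the whole parameter by at most $C\eta n\le C$. Thus (8) holds for all runs and all $\tau\le T$, and $\|\theta_\tau-\theta_\tau^{(l)}\|\le C$ for $\tau\le T+1$.

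Put $F_\tau=\max_iS_{r_\tau,i}$ and $e_\tau^{(l)}=r_\tau-r_\tau^{(l)}$. Then

$$e^{(l)}_{\tau+1}=(I-\eta K_\tau^{(l)})e^{(l)}_\tau-\eta(K_\tau-K_\tau^{(l)})r_\tau .$$

Let $\Delta_i$ be the distance between the two runs at neuron $i$, summed over times $\tau$ and $\tau+1$. By (6), Cauchy–Schwarz and (5), every $p$ satisfies

$$|p^T(K_\tau-K^{(l)}_\tau)r_\tau|\le CF_\tau\Big(\sum_{i\in l}S_{p,i}+\sum_{i\notin l}S_{p,i}\Delta_i\Big)\le CF_\tau\|p\|_H .$$

Expanding the square and using Step 2 gives

$$\|e^{(l)}_{\tau+1}\|^2\le\|e^{(l)}_\tau\|^2-\eta\|e^{(l)}_\tau\|_H^2+C\eta F_\tau^2. \tag{10}$$

In particular, $E_\tau=\max_l\|e_\tau^{(l)}\|$ obeys $E_{\tau+1}^2\le(1-\eta\lambda)E_\tau^2+C\eta F_\tau^2$, with $E_0=0$.

For a nonnegative sequence $z$, define

$$[z]^2=\sum_{\tau\le T}\eta(1+\eta\lambda/2)^\tau z_\tau^2.$$

Cauchy–Schwarz gives $\sum_{\tau\le T}\eta z_\tau\le C[z]$. Also, suppose $u_{\tau+1}^2\le u_\tau^2-\eta z_\tau^2+\eta h_\tau^2$ and $z_\tau^2\ge\lambda u_\tau^2$. Multiplying by $(1+\eta\lambda/2)^{\tau+1}$ and telescoping gives $[z]^2\le2u_0^2+2[h]^2$. Applying this to (8), (10) and the recursion for $E$, we find

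$$\big[\|r\|_H\big]\le\sqrt{2n},\qquad \big[\|e^{(l)}\|_H\big]\le C[F],\qquad [E]\le C[F].$$

For $\tau\le k^2$, the triangle inequality, (5), (7) and $\|H\|\le Cn$ give

$$F_\tau\le \frac{L}{\sqrt k}\|r_\tau\|_H+C\delta E_\tau .$$

For $\tau>k^2$, use $F_\tau^2\le\delta^2\|r_\tau\|^2\le\delta^2(1-\eta\lambda)^\tau n$. These later times contribute at most $\delta^2$ to $[F]^2$. Therefore $[F]\le C\delta+C\delta[F]$, and so $[F]\le C\delta$.

By (5) and (6), step $\tau$ moves each neuron of the main run by at most $C\eta F_\tau$. It changes $\theta_\tau-\theta_\tau^{(l)}$ by at most $C\eta(F_\tau+\|e_\tau^{(l)}\|_H)$. Both bounds sum to at most $C\delta\le\sqrt\delta$, which completes the induction.

Now (8) holds at all times and gives the stated convergence rate. Restarting the weighted estimate at any time $\tau_0$ also gives

$$\sum_{\tau\ge\tau_0}\eta\|r_\tau\|_H\le C\|r_{\tau_0}\|. \tag{11}$$

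Hence the iterates converge, and $\|\theta_\infty-\theta_{\tau_0}\|\le C\|r_{\tau_0}\|$.

**Step 4: Distance traveled.** Put

$$D_0=\|y\|_{H^{-1}},\qquad R=\sup_\tau\|r_\tau\|_{H^{-1}},\qquad P=\sum_\tau\eta\|r_\tau\|_H.$$

Since $I-\eta H$ contracts the $H^{-1}$ norm, (8) gives $R\le D_0+C\sqrt\delta P$. Next, $\|r_\tau\|^2\le R\|r_\tau\|_H$ and (8) imply

$$\eta\|r_\tau\|_H\le R\Big(1-\frac{\|r_{\tau+1}\|^2}{\|r_\tau\|^2}\Big)\le R\min\Big\{1,\ 2\log\frac{\|r_\tau\|}{\|r_{\tau+1}\|}\Big\}.$$

Sum this until $\|r_\tau\|\le R$, using $\|y\|\le C\sqrt nR$, and apply (11) afterwards. This gives $P\le CR\log n$. Hence $R\le2D_0$ and $\sqrt\delta P=o(D_0)$.

Let $p=\sum_\tau\eta r_\tau$. From $y=\sum_\tau\eta K_\tau r_\tau$ and (8) we get $\|p\|_H\le D_0+C\sqrt\delta P$. From (5), (6) and (9) we get $\|\theta_\infty-\theta_0-J_0^Tp\|\le C\sqrt\delta P$. Therefore

$$\|\theta_\infty-\theta_0\|\le(1+o(1))D_0\le C\|y\|. \tag{12}$$

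The same bound holds for $\tau\ge Cn\log n$, because then $\|\theta_\infty-\theta_\tau\|\le\|y\|/n=o(D_0)$.

**Step 5: Comparison with other solutions.** Let $f(\theta)=y$ and $\Gamma=\|\theta-\theta_0\|$. Write $(\Delta v_i,u_i)$ for the displacement of neuron $i$. Taylor's theorem and Assumption 3 give

$$\|y-J_0(\theta-\theta_0)\|\le\frac C{\sqrt k}\sum_i\big(\|Xu_i\|_{\ell_4}^2+|\Delta v_i|\|Xu_i\|\big)\le\frac{C\kappa\Gamma^2}{\sqrt k},$$

where $\kappa^2=1+n/d^{2-\nu}$. By (5), $D_0\le(1+\delta)\Gamma+C\kappa\Gamma^2/\sqrt k$. Multiplying by $D_0/\Gamma^2$ and using $D_0\le C\sqrt n$ yields

$$(D_0/\Gamma)^2\le(1+\delta)(D_0/\Gamma)+C\kappa\sqrt{n/k}.$$

Thus $D_0/\Gamma\le1+o(1)+C\rho$. Together with (12), this proves (3). □

## IV. LIMITS OF EFFICIENT ALGORITHMS ON NEURAL NETS

The factor $\rho$ comes from solutions that move a few neurons a long way. We now show that finding such solutions is intractable in the worst case. Algorithms receive $(X,y,\theta_0)$ and may read these inputs to any polynomial number of bits.

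**Theorem 2.** *Let $\phi$ obey Assumption 1. Fix $\nu\in\{0,1\}$, $\varepsilon>0$, $a>0$ and $b>1$ with $b+(2-\nu)a<2$. Set $d=\lceil n^a\rceil$ and $k=2\lceil n^b\rceil$. There are constants $s,B$ and a randomized polynomial-time map from 3SAT formulas to datasets with $y\in\{\pm1\}^n$, where $n$ is at least the formula size, with the following properties. With high probability over the map and $\theta_0$, Assumptions 2 and 3 hold, and:*

*(i) If the formula is satisfiable, then $D\le n^{\varepsilon/2}\sqrt n/\rho$.*

*(ii) If it is unsatisfiable, then every $\theta$ with $\|y-f(\theta)\|\le\|y\|/2$ obeys $\|\theta-\theta_0\|\ge\sqrt n/\log^2n$.*

*Consequently, unless NP ⊆ BPP, no randomized polynomial-time algorithm can return, on every dataset obeying these assumptions and with probability at least $2/3$ over $\theta_0$ and its coins, a parameter $\theta$ with*

$$\|y-f(\theta)\|\le\|y\|/2\quad\text{and}\quad\|\theta-\theta_0\|\le n^{-\varepsilon}\rho D.$$

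We use the following standard consequence of the PCP and parallel repetition theorems [2], [20]. For every $\zeta>0$, there is an integer $R$ and a polynomial-time map from formulas to bipartite multigraphs on $U\cup V$, with a map $\pi_e:[R]\to[R]$ on each edge. A labeling $\ell:U\cup V\to[R]$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\zeta$ of them.

Håstad's test [10] turns such an instance into noisy parity constraints. We cannot afford the noise, because the network must fit the noisy labels too. We therefore run three copies of the test with *disjoint* noise, so that a majority vote is always correct.

**Lemma 1.** *For every $\zeta>0$, one can construct from a formula, in polynomial time, a set $\Omega$ and a sampler of tuples $(\omega_1,\dots,\omega_9,\sigma)\in\Omega^9\times\{\pm1\}$ with the following properties.*

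*(i) If the formula is satisfiable, there is $\chi:\Omega\to\{\pm1\}$ such that every sample obeys*

$$\sigma=\tfrac12(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3),\qquad \chi_j=\chi(\omega_{3j-2})\chi(\omega_{3j-1})\chi(\omega_{3j}). \tag{13}$$

*(ii) Otherwise, all $F_1,\dots,F_9:\Omega\to\mathbb C$ bounded by $1$ obey $\big|\mathbb E[\sigma\prod_iF_i(\omega_i)]\big|\le3\sqrt\zeta$.*

*Proof.* Let $\Omega=(U\cup V)\times\{\pm1\}^R$. Draw a uniform edge $(u,v)$, with map $\pi$, and a uniform sign $\sigma$. Independently assign each $i\in[R]$ a uniform color in $\{0,1,2,3\}$. For $j=1,2,3$, let $\epsilon^j_i=-1$ if $i$ has color $j$, and let $\epsilon^j_i=1$ otherwise. Draw independent uniform $\mathbf a^j,\mathbf b^j\in\{\pm1\}^R$ and set

$$\mathbf c^j_i=\sigma\,\mathbf a^j_{\pi(i)}\,\mathbf b^j_i\,\epsilon^j_i .$$

The $j$th triple of positions is $(u,\mathbf a^j),(v,\mathbf b^j),(v,\mathbf c^j)$.

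For (i), take a satisfying labeling and set $\chi(u',\mathbf a)=\mathbf a_{\ell(u')}$ for every vertex $u'$. Then $\chi_j=\sigma\epsilon^j_{\ell(v)}$, and at most one of these three values differs from $\sigma$. The right side of (13) is their majority.

For (ii), fix the edge. Let $A^j,B^j,C^j$ be the three functions of triple $j$, restricted to the cubes at $u,v,v$ respectively. Let $\pi_2(S)$ be the set of labels with an odd number of preimages in $S\subseteq[R]$. Fourier expansion gives

$$\mathbb E_{\mathbf a^j,\mathbf b^j}\big[A^j(\mathbf a^j)B^j(\mathbf b^j)C^j(\mathbf c^j)\big]=\sum_{S}\hat A^j_{\pi_2(S)}\hat B^j_S\hat C^j_S\,\sigma^{|S|}\prod_{i\in S}\epsilon^j_i .$$

Multiply the three expansions together with $\sigma$. Averaging over $\sigma$ leaves only triples $(S_1,S_2,S_3)$ in which some $|S_j|$ is odd.

Now average over the colors. A coordinate lying in $1$, $2$ or $3$ of the sets contributes a factor $\frac12$, $0$ or $-\frac12$ respectively. The total factor is thus at most $2^{-|S_j|}$ in absolute value. By Cauchy–Schwarz and Parseval, the absolute coefficients of each of the other two expansions sum to at most $1$.

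Averaging over edges and applying Cauchy–Schwarz again, the correlation in (ii) is at most

$$\sum_{j=1}^3\Big(\mathbb E_{(u,v)}\sum_{|S|\text{ odd}}4^{-|S|}\,|\hat A^j_{\pi_2(S)}|^2|\hat B^j_S|^2\Big)^{1/2}.$$

Fix $j$. Let each $u$ pick a set $T$ with probability $|\hat A^j_T|^2$, and let each $v$ pick a set $S$ with probability $|\hat B^j_S|^2$. Each vertex takes a uniform element of its set as its label, with an arbitrary label in all remaining cases. If $|S|$ is odd and $T=\pi_2(S)$, then $T$ is nonempty and each of its elements has a preimage in $S$. The edge is then satisfied with probability at least $1/|S|\ge4^{-|S|}$. Hence each expectation above is at most $\zeta$. □

The representation (13) does not grow as $\zeta\to0$. This lets us amplify the gap in (ii) to a large power of $n$ while paying only a tiny power of $n$ in (i).

*Proof of Theorem 2.*

**Step 1: The dataset.** The hypotheses imply $a<1$. Set $\gamma=\min(\varepsilon,a)/10$, and apply Lemma 1 with $3\sqrt\zeta\le2^{-4/\gamma}$. Enlarge $\Omega$ if necessary so that $|\Omega|$ exceeds the formula size. Put

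$$n=|\Omega|^{\lceil1/\gamma\rceil},\qquad t=\lceil\gamma\log_2n\rceil,\qquad q=9t,\qquad m=q|\Omega|.$$

Then $m\le Cn^\gamma\log n=o(d)$.

To generate one example $(x,Y)$, draw $t$ independent samples from Lemma 1. Let $Y$ be the product of their signs. Let $z\in\{0,1\}^m$ concatenate the one-hot encodings of their $q$ positions. Draw an independent uniform $\xi\in\{\pm1\}^{d-m}$ and set

$$x=\frac{(z/\sqrt q,\ \xi)}{\sqrt{d'}},\qquad d'=d-m+1.$$

This is a unit vector. The dataset consists of $n$ independent examples.

By Hoeffding's inequality, with high probability all distinct inputs have inner product at most $C\sqrt{\log n/d}$ in absolute value. Assumption 2 then holds with $s=\lfloor2/a\rfloor+1$, by bounding row sums.

For Assumption 3, let $\Xi$ be the matrix with rows $\xi_j$, and let $p\in\{2,4\}$. For a fixed unit vector $u$, the quantity $\|\Xi u\|_{\ell_p}$ is a convex $1$-Lipschitz function of independent signs, with mean at most $Cn^{1/p}$. Convex concentration and a $\frac12$-net of size $5^d$ give

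$$\sup_{\|u\|=1}\|\Xi u\|_{\ell_p}\le C(n^{1/p}+\sqrt d),$$

both with high probability and in expectation. The unit vectors $z_j/\sqrt q$ contribute at most a further $n^{1/p}$. This proves Assumption 3, and also $\mathbb E\|X\|\le C\sqrt{n/d}$.

**Step 2: A satisfiable formula gives a small network.** Multiply (13) over the $t$ samples. This writes $Y$ as a fixed combination, with coefficients $\pm2^{-t}$, of $4^t$ parities

$$(-1)^{N_A},\qquad N_A=\sum_{i\in A}z_i\in\{0,\dots,q\},\qquad A\subseteq[m].$$

We now express a parity through $\phi$. Since $\phi''$ is real, integrable and nonzero, there is $h>0$ for which its Fourier transform satisfies $\widehat{\phi''}(\pi/h)\ne0$. Put

$$\psi(u)=\phi(u+h)-2\phi(u)+\phi(u-h),\qquad \Psi(u)=\sum_{j\in\mathbb Z}(-1)^j\psi(u-hj).$$

The function $\psi$ is the convolution of $\phi''$ with $(h-|u|)_+$, so it decays exponentially. We have $\Psi(u+h)=-\Psi(u)$ and

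$$\int_0^h\Psi(u)e^{-\mathrm i\pi u/h}\,du=\hat\psi(\pi/h)=4(h/\pi)^2\,\widehat{\phi''}(\pi/h)\neq0 .$$

Thus $\Psi(u_0)\ne0$ for some $u_0$, and $(-1)^N=\Psi(u_0+hN)/\Psi(u_0)$ for every integer $N$. For $0\le N\le q$, truncating the series to $|j|\le C\log n$ costs an error of at most $n^{-2}$.

Each resulting neuron has an argument $hN_A+u$ with $|u|\le C\log n$. Since $\sum_iz_i=q$, this argument equals $\beta^Tx$, where

$$\beta_i=\sqrt{qd'}\,\big(h\mathbf 1_{i\in A}+u/q\big)\quad (i\le m),\qquad \beta_i=0\quad (i>m).$$

We obtain a network $F(x)=\sum_{l=1}^M\omega_l\phi(\beta_l^Tx)$ such that $|F(x_j)-y_j|\le1/n$ for all $j$, and

$$M\le Cn^{2\gamma}\log n,\qquad |\omega_l|\le C,\qquad \sum_l\omega_l=0,\qquad \|\beta_l\|^2\le Cmd\log^3n. \tag{14}$$

The coefficients sum to zero because they come from second differences.

**Step 3: Planting the small network near $\theta_0$.** With high probability all initial input weights have squared norm at most $2d$. Allocate disjoint sets of pairs to the $M$ terms of $F$, without looking at $\theta_0$.

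- If $\nu=1$, use $N=\lceil\sqrt{k/d}\rceil$ pairs for term $l$. Give each of their neurons input weight $\beta_l$ and output weight $\omega_l\sqrt k/(2N)$.
- If $\nu=0$, use $\lfloor|\omega_l|\sqrt k\rfloor$ pairs for term $l$. In each pair, move the neuron whose output weight has the sign of $\omega_l$ to $\beta_l$, and move its twin to $0$.

For $\nu=1$ the modified neurons compute $F$ exactly. For $\nu=0$ they compute $\sum_l\omega_l(\phi(\beta_l^Tx)-\phi(0))=F(x)$, up to a rounding error of $CM\log n/\sqrt k$ at each input. In both cases the residual has norm at most $CM\log n=o(\sqrt n)$ and does not depend on $\theta_0$.

We used at most $CM\sqrt{k/d^\nu}\le k/4$ pairs, each at squared distance cost at most $Cmd\log^3n$. The $k'\ge k/2\ge n^b$ untouched neurons form a freshly initialized network. Apply Theorem 1 to them, with the residual multiplied by $\sqrt{k/k'}$ as labels. This removes the residual at distance at most $CM\log n$. Therefore

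$$D^2\le CMm\log^3n\,\sqrt{kd^{2-\nu}}+CM^2\log^2n\le n^{6\gamma}\sqrt{kd^{2-\nu}} .$$

Since $\sqrt{kd^{2-\nu}}=n/\rho^2$ and $6\gamma\le\varepsilon$, this proves (i).

**Step 4: An unsatisfiable formula defeats every halfspace.** For any $u\in\mathbb R^m$, the function $e^{\mathrm iu^Tz}$ is a product of unit-modulus functions of the individual positions. Lemma 1 and independence give

$$\big|\mathbb E[Ye^{\mathrm iu^Tz}]\big|\le(3\sqrt\zeta)^t\le n^{-4}. \tag{15}$$

Every halfspace on $\{0,1\}^m$ has a representation whose weights $u$ and threshold are integers of magnitude at most $2^{Cm\log m}$ [15]. Its indicator is therefore the indicator of an interval in $\mathbb Z_Q$, evaluated at $u^Tz$, with $\log Q\le Cm\log m$.

For $0<j<Q$, the $j$th Fourier coefficient of an interval has magnitude at most $1/(2\min(j,Q-j))$. The absolute coefficients thus sum to at most $C\log Q$. By (15), every halfspace $\mathcal H$ obeys

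$$|\mathbb E[Y\mathbf 1_{z\in\mathcal H}]|\le Cn^{-4}m\log m\le n^{-3}.$$

On the cube, the intersection of a halfspace with $\{z_i=1\}$ is again a halfspace. Conditioning on $\xi$ and bounding each coordinate separately, we get

$$\big\|\mathbb E[Yx\,\mathbf 1_{w^Tx>u}]\big\|\le\sqrt d\,n^{-3}\quad\text{for all }w\in\mathbb R^d,\ u\in\mathbb R. \tag{16}$$

Define the empirical counterpart

$$\Lambda=\sup_{w,u}\Big\|\sum_jy_jx_j\mathbf 1_{w^Tx_j>u}\Big\| .$$

Symmetrize with independent signs and condition on the data. Halfspaces select at most $(n+1)^{d+1}$ subsets of the inputs. For each subset and each unit vector in a $\frac12$-net, the signed sum is subgaussian with variance proxy $\|X\|^2$. Together with (16), this gives

$$\mathbb E\Lambda\le1+C\,\mathbb E\|X\|\sqrt{d\log n}\le C\sqrt{n\log n}.$$

By Markov's inequality, $\Lambda\le\sqrt n\log n$ with high probability.

**Step 5: Every good fit is then far from $\theta_0$.** We have

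$$\phi'(u')=\phi'(-\infty)+\int\mathbf 1_{u'>u}\,\phi''(u)\,du.$$

Hence $g_y(w)=\sum_jy_j\phi(w^Tx_j)$ is $C\Lambda$-Lipschitz on all of $\mathbb R^d$. The same identity, (16), and (15) at $u=0$ give

$$|\mathbb E[Y\phi(w^Tx)]|\le C(1+\sqrt d\|w\|)n^{-3}.$$

Since the examples are independent, $\mathbb Eg_y(w)^2\le Cn$ for an independent $w\sim\mathcal N(0,I)$. With high probability, the initial weights $w_i^0$ therefore obey $\frac1k\sum_ig_y(w^0_i)^2\le n\log^2n$.

Suppose $\|y-f(\theta)\|\le\|y\|/2$, and let $\Gamma=\|\theta-\theta_0\|$. Using $f(\theta_0)=0$ and Cauchy–Schwarz,

$$\frac n2\le y^Tf(\theta)=\frac1{\sqrt k}\sum_i\Big[(v_i-v_i^0)g_y(w_i^0)+v_i\big(g_y(w_i)-g_y(w_i^0)\big)\Big]\le C\sqrt n\log n\Big(\Gamma+\frac{\Gamma^2}{\sqrt k}\Big).$$

Since $k\ge n$, this is impossible for large $n$ if $\Gamma<\sqrt n/\log^2n$. This proves (ii).

Finally, sample $\theta_0$ and run an algorithm with the stated guarantee on the dataset. With probability at least $2/3-o(1)$, its output is within $n^{(1-\varepsilon)/2}$ of $\theta_0$ in case (i), and at least $\sqrt n/\log^2n$ away in case (ii). Measuring this distance decides 3SAT with bounded error. □

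**Implications for generalization:** It is suggested in [17] that a solution at distance $\Gamma$ has generalization error of order $\Gamma/\sqrt n$. Take $\varepsilon$ small in Theorem 2. Even when a solution exists for which this quantity is polynomially small, it is hard to find a good fit for which it is below $1/\log^2n$.

The same construction determines the approximation exponent when distance is measured from the origin. Let $\phi(u)=\max(u,0)$, and consider networks $v^T\phi(Wx)$ of any width. Their *cost* is $\sum_i|v_i|\|w_i\|$. This equals $\frac12(\|v\|^2+\|W\|_F^2)$ after each neuron is optimally rescaled. Let $\mathrm{OPT}$ be the infimum of the cost over networks that interpolate the data.

**Theorem 3.** *For ReLU networks and datasets obeying Assumptions 2 and 3, the following hold.*

*(i) Draw $k=\lceil Cn\log^2n\rceil$ independent Gaussian input weights and take the minimum-norm least-squares output weights. With high probability this network interpolates at cost at most $C\sqrt n\cdot\mathrm{OPT}$.*

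*(ii) Fix $\varepsilon\in(0,1/2)$ and let $d=\lceil n^\varepsilon\rceil$. For suitable constants $s,B$, unless NP ⊆ BPP, no randomized polynomial-time algorithm returns on every such dataset, with probability at least $2/3$, a network with residual norm at most $\|y\|/2$ and cost at most $n^{1/2-\varepsilon}\,\mathrm{OPT}$.*

*Proof.* For (i), Hermite expansion and Assumption 2 give $\mathbb E[\phi(Xw)\phi(Xw)^T]\succeq\alpha^2I$, where $\alpha^2=\frac12\sum_{m\ge s}\mu_m^2>0$. By [17, Theorem 2], this condition and $k\ge Cn\log n\log k/\alpha^2$ imply $\sigma_{\min}(\phi(WX^T))\ge\alpha\sqrt k/2$ with high probability. The least-squares solution thus interpolates, at cost at most $\|v\|\|W\|_F\le C\sqrt d\,\|y\|$.

On the other hand, $\|\phi(Xw)\|\le\|X\|\|w\|$ gives $\mathrm{OPT}\ge\|y\|/\|X\|$. The ratio is at most $C\sqrt d\,\|X\|\le C\sqrt n$.

For (ii), use the dataset from Theorem 2 with $a=\varepsilon$ and $\gamma=\varepsilon/10$. Steps 1 and 4 do not involve $\phi$. In Step 2, take $h=1$ and $u_0=0$. Then $\psi$ is the hat function and the representation is exact. For a satisfiable formula, (14) gives

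$$\mathrm{OPT}\le n^{3\gamma}\sqrt d\le2n^{4\varepsilon/5}.$$

The algorithm would therefore return cost at most $2n^{1/2-\varepsilon/5}$.

For an unsatisfiable formula, $|g_y(w)|\le\Lambda\|w\|\le\sqrt n\log n\,\|w\|$ for all $w$. Any network that halves the residual obeys $n/2\le\sum_iv_ig_y(w_i)$, so its cost is at least $\sqrt n/(2\log n)$. The cost of the output distinguishes the two cases. □

**Discussion:** In our setting, fitting the data and finding a nearly simplest fit require very different amounts of overparameterization. The first needs only $n^{1+\varepsilon}$ neurons. Unless NP ⊆ BPP, the second needs about $n^2/d^{2-\nu}$ neurons for any efficient algorithm, whenever this is the larger quantity. These are worst-case statements, and particular data distributions may admit better algorithms.

Several challenges remain. We do not know whether the factor $n^\varepsilon$ in Theorem 2 can be replaced by a constant. Theorem 1 uses smoothness and does not cover ReLU or widths below $n$. Finally, our lower bound relies on a shallow network being a sum of ridge functions, so determining how depth changes the best achievable factor appears to require a different argument.
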